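\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\bF}{\mathbf F}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\eps}{\varepsilon}
\newcommand{\SK}{\mathrm{SK}}
\newcommand{\LC}{\mathrm{LC}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mcl}[1]{\mathcal{#1}}

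\title{Sharp limits of the blessing of dimensionality\\ for the wild bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koike showed that the third-moment matching wild bootstrap for the maximum of a sum of $n$ independent $d$-dimensional vectors is second-order accurate when $d\ge n$, provided that the variances are equal and the covariance matrix has bounded eigenvalues. We determine how far this blessing of dimensionality extends. We consider i.i.d.\ data and multipliers under his Stein kernel conditions, a fixed level below $1/2$, and covariance matrices whose smallest eigenvalue is bounded away from zero. Up to an additive remainder of order $n^{-1}$ times a power of $\log(dn)$, we find the exact order of the worst-case coverage error, both for each covariance matrix and for each bound on the largest eigenvalue. The condition $d\ge n$ cannot be relaxed by any power of $n$, even for the identity matrix. In contrast, both assumptions on the covariance matrix can be relaxed, up to a sharp threshold: over correlation matrices with spectrum in $[s,d^\theta]$, the $n^{-1/2}$ term of the worst-case error is reduced by a power of $d$ if and only if $\theta<(1+\sqrt s)/2$. For log-concave data the threshold is the same but the power doubles, so that $d\ge\sqrt n$ takes the place of $d\ge n$.
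\end{abstract}

\section{Introduction}

Consider i.i.d.\ centered random vectors $X_1,\dots,X_n$ in $\R^d$ with covariance matrix $\Sigma$. The maximum statistic and its wild bootstrap version are
\[
T_n:=\max_{1\le j\le d}\frac1{\sqrt n}\sum_{i=1}^nX_{ij},\qquad
T_n^*:=\max_{1\le j\le d}\frac1{\sqrt n}\sum_{i=1}^nw_i(X_{ij}-\bar X_j),
\]
where $\bar X$ is the sample mean and the multipliers $w_i$ are i.i.d.\ with mean 0 and variance 1, independent of the data. Write $\hat c_{1-\alpha}$ for the conditional $(1-\alpha)$-quantile of $T_n^*$. This paper concerns the size of the coverage error $P(T_n\ge\hat c_{1-\alpha})-\alpha$.

Chernozhukov, Chetverikov and Kato \cite{CCK13} proved that for Gaussian multipliers this error can vanish even if $d$ is far larger than $n$. See \cite{CCKK22,CCKK26,CCK23,FaKo21} for later improvements and for lower bounds on the underlying Gaussian approximation. Multipliers with $\E[w_1^3]=1$, such as those of Mammen \cite{Ma93}, often do better in simulations \cite{DeZh20}. Koike \cite{Ko} explained this by an asymptotic expansion of the coverage probability, valid when the data and the multipliers have suitable Stein kernels. He deduced that if $\E[w_1^3]=1$, the variances $\Sigma_{jj}$ are equal, and the eigenvalues of $\Sigma$ are bounded above and below, then
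\begin{equation}\label{eq:koike}
|P(T_n\ge\hat c_{1-\alpha})-\alpha|\le C\sqrt{\frac{\log^3d}{dn}}+Cr_n,
\qquad r_n:=\frac{\log^{9/2}(dn)\log n}{n};
\end{equation}
see \cite[Corollary 2.2]{Ko}. For $d\ge n$ the bootstrap is therefore second-order accurate without studentization, which is false in fixed dimension. Koike called this a blessing of dimensionality. He also showed that it fails for a fixed equicorrelation, where the largest eigenvalue is of order $d$ \cite[Corollary 2.4]{Ko}.

These results leave three questions open. Is $d^{-1/2}$ the true gain in \eqref{eq:koike}? What happens when the largest eigenvalue is of order $d^\theta$ with $0<\theta<1$, as in models with weak factors? Does the gain survive if the variances differ? The answers decide when a single bootstrap is enough, and when one needs a remedy such as the much costlier double bootstrap of \cite[Theorem 2.4]{Ko}.

We answer these questions with matching upper and lower bounds. Fix $\alpha\in(0,1/2)$ and $0<s<v\le1$, and let the multipliers satisfy Koike's conditions with $\E[w_1^3]=1$. Let $\Sigma$ range over the matrices with diagonal entries in $[v,1]$ and eigenvalues in $[s,K]$, where $K=d^{\theta+o(1)}$. We define an explicit effective dimension $m$ and show that $m=d^{\kappa(\theta)+o(1)}$, where
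\begin{equation}\label{eq:kappa}
\kappa(\theta):=\begin{cases}
v&\text{if }0\le\theta\le s/v,\\
\bigl(\sqrt{(v-s)(1-\theta)}+\sqrt{s\theta}\,\bigr)^2&\text{if }s/v\le\theta\le1.
\end{cases}
\end{equation}
The function $\kappa$ is continuous and non-increasing, and its unique fixed point is
\begin{equation}\label{eq:thetac}
\theta_c:=\begin{cases}
v&\text{if }v^2\le s,\\[2pt]
\dfrac{v-s}{1+v-2\sqrt s}&\text{if }v^2>s.
\end{cases}
\end{equation}
Up to constant factors and an additive $O(r_n)$, the worst-case coverage error is as follows (Theorems \ref{thm:sk} and \ref{thm:lc}).
\begin{center}
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{lcc}
\hline
Class of data distributions&$\theta<\theta_c$&$\theta>\theta_c$\\
\hline
Stein kernel conditions of \cite{Ko}&$\sqrt{\dfrac{K\log^3d}{mn}}$&$\dfrac{\log d}{\sqrt n}$\\
Log-concave&$\dfrac{K\log^{3/2}d}{m\sqrt n}$&$\sqrt{\dfrac{\log\log d}{n}}$\\[6pt]
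\hline
\end{tabular}
\end{center}

For $v=1$ and bounded $K$ we have $m\asymp d$. Thus the first term of \eqref{eq:koike} is sharp, including its logarithmic factor, although log-concavity improves it by another factor $d^{-1/2}$. The hypotheses of \eqref{eq:koike} are not sharp. Unequal variances only replace $d$ by $d^{v+o(1)}$, and the largest eigenvalue may grow polynomially. However, the blessing ends well before this eigenvalue reaches order $d$. For correlation matrices it ends at
\[
\theta_c=\frac{1+\sqrt s}{2}.
\]
In particular, the lower bound $s$ on the spectrum, which affects only the constant in \eqref{eq:koike}, determines the critical exponent.

As far as we know, neither a lower bound matching \eqref{eq:koike} nor the range $0<\theta<1$ has been treated before. Song and Feng \cite{SoFe26} extend the blessing to the $k$th largest coordinate under the same covariance assumptions as \cite{Ko}. Das \cite{Da26} studies bootstrap coverage for self-normalized sums and shows by example that Gaussian multipliers need not be second-order accurate. Jirak and Peer \cite{JiPe27} build critical values from pooled marginal moments, and prove a lower bound for estimating the distribution function of the maximum.

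Our starting point is Koike's expansion, which reduces the problem to maximizing a linear functional of the third moments. We first solve this problem, up to a constant factor, for each fixed $\Sigma$. The least favorable laws are Gaussian mixtures in which one scalar variable moves both the mean and the covariance. We then maximize over $\Sigma$. Here the upper bound uses the Gaussian H\"older inequality of Chen, Dafnis and Paouris \cite{CDP15} to control the lower tail of the Gaussian maximum; see \cite{LoYa22} for a related lower-tail bound in terms of the largest correlation. The two branches of $\kappa$ are the two phases of Derrida's generalized random energy model with two levels \cite{BoKu04,De85}. The log-concave upper bounds also use the Kannan--Lov\'asz--Simonovits (KLS) inequality for quadratic forms, due to Letwin \cite{Le26}.

Section \ref{sec:main} states the results, and Sections \ref{sec:proof1} and \ref{sec:proof2} prove them. The appendix lists the results that we quote from the literature.

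\paragraph{Notation}
For $x\in\R^d$, $|x|$ is the Euclidean norm and $x^\vee:=\max_jx_j$. The all-ones vector is $\one_d$, and $\one_I$ is the indicator vector of $I\subset\{1,\dots,d\}$. For arrays, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_\op$ are the Frobenius and operator norms, and $\preceq$ is the positive semidefinite order. We write $\phi_\Sigma$ for the density of $N(0,\Sigma)$, and $\phi$, $\Phi$, $\Pb=1-\Phi$ for the standard normal density, distribution function and tail. For $x>1$ we put $q_x:=\Pb^{-1}(1/x)$, so that $q_x\sim\sqrt{2\log x}$ as $x\to\infty$. Finally, $\|\xi\|_{\psi_p}:=\inf\{t>0:\E[\exp(|\xi/t|^p)]\le2\}$.

\section{Main results}\label{sec:main}

A measurable matrix-valued function $\tau$ is a \emph{Stein kernel} of a centered random vector $X$ if $\tau(X)$ is integrable and $\E[X\cdot\nabla h(X)]=\E[\langle\tau(X),\nabla^2h(X)\rangle]$ for all bounded $C^2$ functions $h$ with bounded derivatives.

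We fix $\alpha\in(0,1/2)$ and $0<s<v\le1$. Unless stated otherwise, $\E[w_1]=0$, $\E[w_1^2]=\E[w_1^3]=1$, and for some constant $b_w\ge1$, $|w_1|\le b_w$ and $w_1$ has a Stein kernel bounded by $b_w^2$. Standardized beta variables with these properties are given in \cite[Section 2.1]{Ko}. For $K\in\{1,\dots,d\}$, let
\[
\mcl S_d(K):=\{\Sigma:\ sI_d\preceq\Sigma\preceq KI_d,\ \ v\le\Sigma_{jj}\le1\text{ for all }j\}.
\]
The upper bound 1 on the variances is a normalization, and $K=d$ imposes no restriction on the largest eigenvalue. For $\Sigma\in\mcl S_d(d)$ we consider two classes of centered laws with covariance matrix $\Sigma$. The class $\mcl P^\SK(\Sigma)$ consists of the laws that have a Stein kernel $\tau$ and satisfy Koike's conditions
\begin{equation}\label{eq:sk}
\max_j\|X_j\|_{\psi_1}\le b,\qquad\max_{j,k}\|\tau_{jk}(X)\|_{\psi_{1/2}}\le b^2.
\end{equation}
The class $\mcl P^\LC(\Sigma)$ consists of the laws with a log-concave density. We fix $b\ge b_0$, where $b_0$ is a universal constant large enough that Proposition \ref{prop:law} below holds and that $\mcl P^\LC(\Sigma)\subset\mcl P^\SK(\Sigma)$ (see Lemma \ref{tool:lc}). For $\bullet\in\{\SK,\LC\}$, the worst-case coverage errors are
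\[
\mcl E_n^\bullet(\Sigma):=\sup_{P\in\mcl P^\bullet(\Sigma)}|P(T_n\ge\hat c_{1-\alpha})-\alpha|,\qquad
\mcl E_n^\bullet(d,K):=\sup_{\Sigma\in\mcl S_d(K)}\mcl E_n^\bullet(\Sigma).
\]

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(\alpha,s,v,b,b_w)$. We always assume $n\ge3$ and $d\ge d_0$, where $d_0$ depends only on the same parameters. In statements about a sequence $K=d^{\theta+o(1)}$, the constants may also depend on $\theta$, and $d_0$ may depend on the sequence. We write
\[
x\approx y\quad\text{if}\quad C^{-1}y-Cr_n\le x\le Cy+Cr_n
\]
for such a constant $C$, with $r_n$ as in \eqref{eq:koike}. Thus our results identify the order of the error whenever it is of larger order than $r_n$.

\subsection{Worst-case coverage error for a given covariance matrix}\label{sec:fixed}

Let $G\sim N(0,I_d)$ and $Z=\Sigma^{1/2}G$. Denote by $c$ the $(1-\alpha)$-quantile of $Z^\vee$, and by $f$ the density of $Z^\vee$ at $c$. Let $\bF(x):=P(Z_j\le x_j\text{ for all }j)$, and set
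\[
\Psi:=\nabla^2\bF(c\one_d)=\int_{(-\infty,c]^d}\nabla^2\phi_\Sigma(z)dz,\qquad
M:=\Sigma^{1/2}\Psi\Sigma^{1/2},\qquad
\mu:=-\frac1f\Sigma^{1/2}\Psi\one_d.
\]
Equivalently, $M=\E[(GG^\top-I_d)1_{\{Z^\vee\le c\}}]$ and $\mu=\E[G\mid Z^\vee=c]$. So $|\mu|$ measures how strongly the value of the maximum is tied to any one direction.

\begin{theorem}[Exact order for each covariance matrix]\label{thm:fixed}
For every $\Sigma\in\mcl S_d(d)$,
\[
\mcl E_n^\SK(\Sigma)\approx f|\mu|\sqrt{\frac{\log d}{n}},\qquad
\mcl E_n^\LC(\Sigma)\approx\frac{\|M\|_F\,|\mu|}{\sqrt n}.
\]
\end{theorem}

Both lower bounds come from one family of laws. Let $U$ be independent of $G$, with density proportional to $5-u^2$ on $(-\sqrt5,\sqrt5)$. Then $U$ is symmetric and has variance 1. Given a unit vector $\nu$ and a symmetric matrix $A$ with $\|A\|_\op\le1$, put
\begin{equation}\label{eq:law}
\Gamma(u):=I_d-\frac{\nu\nu^\top}{25}+\frac u5A,\qquad
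Y:=\frac U5\nu+\Gamma(U)^{1/2}G.
\end{equation}
Note that $\frac12I_d\preceq\Gamma(u)\preceq\frac32I_d$ for $|u|\le\sqrt5$. Let $P_{\nu,A}$ be the law of $X=\Sigma^{1/2}Y$.

\begin{proposition}[Least favorable laws]\label{prop:law}
For every $\Sigma\in\mcl S_d(d)$ we have $P_{\nu,A}\in\mcl P^\SK(\Sigma)$ and
\begin{equation}\label{eq:third}
\E[Y_iY_jY_k]=\frac{\nu_iA_{jk}+\nu_jA_{ik}+\nu_kA_{ij}}{25}.
\end{equation}
If $\|A\|_F\le1$, then $P_{\nu,A}\in\mcl P^\LC(\Sigma)$.
\end{proposition}

We will take $\nu=\mu/|\mu|$, with $A=I_d$ in the first class and $A=M/\|M\|_F$ in the second. The first choice gives an explicit example attaining \eqref{eq:koike}: uncorrelated coordinates whose common volatility is correlated with their average.

\begin{corollary}[Sharpness in the spherical case]\label{coro:sphere}
Let $\Sigma=I_d$, $\nu=\one_d/\sqrt d$ and $x_\alpha:=-\log(1-\alpha)$. If the data have law $P_{\nu,I_d}$, then as $d\to\infty$,
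\[
P(T_n\ge\hat c_{1-\alpha})-\alpha
=-\left\{\frac{\sqrt2}{25}(1-\alpha)x_\alpha(1-x_\alpha)+o(1)\right\}\sqrt{\frac{\log^3d}{dn}}+O(r_n).
\]
\end{corollary}

\subsection{Effective dimension and the spectral threshold}\label{sec:spectral}

Let $\xi,G_1,G_2,\dots$ be independent standard normal variables, and set
\[
a:=\sqrt{v-s},\qquad W_K:=a\xi+\sqrt s\max_{1\le j\le K}G_j,\qquad H_K(t):=P(W_K>t).
\]

\begin{definition}[Effective dimension]
For $K\in\{1,\dots,d\}$, let $t_K$ be the solution of $H_K(t_K)=K/(2d)$. The \emph{effective dimension} is $m=m(d,K):=1/\Pb(t_K)$.
\end{definition}

Roughly speaking, $m$ independent standard normal variables reach the same height as $d/K$ independent copies of $W_K$.

\begin{theorem}[Exact order under a spectral bound]\label{thm:sk}
For every $K\in\{1,\dots,d\}$,
\[
\mcl E_n^\SK(d,K)\approx\frac{\log d}{\sqrt n}\min\left\{1,\sqrt{\frac{K\log d}{m}}\right\}.
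\]
\end{theorem}

\begin{proposition}[Size of the effective dimension]\label{prop:m}
If $K=d^{\theta+o(1)}$ with $\theta\in[0,1]$, then $m=d^{\kappa(\theta)+o(1)}$. More precisely,
\[
m\asymp\begin{cases}
d^v(\log d)^{(1-v)/2}&\text{if }\theta<s/v,\\
1/\Pb(aq_{d/K}+\sqrt s\,q_K)&\text{if }s/v<\theta<1.
\end{cases}
\]
\end{proposition}

Hence $K/m$ decays polynomially in $d$ if $\theta<\theta_c$ and grows polynomially if $\theta>\theta_c$. This gives the first row of the table in the introduction. For example, if $v=1$ and $\theta<s$, then $\mcl E_n^\SK(d,K)\approx\sqrt{K\log^3d/(dn)}$.

\begin{rmk}[Proof strategy]
The extremal covariance matrices use the eigenvalue bound twice. All but about $m$ coordinates are placed in strongly correlated clusters of size $K$. Clustering lowers their maximum, so they rarely determine $Z^\vee$. The other coordinates share weak factors, each of which acts on about $K\log d$ coordinates with correlation $1/\log d$. Once $K\log d$ is comparable to $m$, a bounded number of factors drives all the coordinates that matter, and the blessing is lost. The upper bound shows that no admissible matrix lowers the maximum substantially more than clustering does.
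\end{rmk}

For any fixed multiplier law allowed in \cite{Ko} with $\E[w_1^3]\ne1$, the error can be of order $\sqrt{\log^3d/n}$ already for $\Sigma=I_d$ \cite[Corollary 2.3]{Ko}. By Theorem \ref{thm:sk}, third-moment matching thus reduces the worst-case $n^{-1/2}$ term by a factor of order at least $\sqrt{\log d}$, whatever $K$ is. For an individual law the comparison can go the other way, by an unbounded factor.

\begin{corollary}[Third-moment matching can be much worse]\label{coro:reverse}
There are $\Sigma\in\mcl S_d(d)$ and a law in $\mcl P^\SK(\Sigma)$ under which the absolute coverage error is $\approx(\log d)/\sqrt n$, while the wild bootstrap with $w_1\sim N(0,1)$ has coverage error $O(\sqrt{(\log\log d)/n}+r_n)$.
\end{corollary}

\subsection{Log-concave distributions and second-order accuracy}\label{sec:lc}

\begin{theorem}[Exact order for log-concave data]\label{thm:lc}
Let $K=d^{\theta+o(1)}$ with $\theta\in[0,1]$. Then
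\[
\mcl E_n^\LC(d,K)\approx\frac{K\log^{3/2}d}{m\sqrt n}\quad\text{if }\theta<\theta_c,\qquad
\mcl E_n^\LC(d,K)\approx\sqrt{\frac{\log\log d}{n}}\quad\text{if }\theta>\theta_c.
\]
\end{theorem}

We do not determine the logarithmic factors for log-concave data at $\theta=\theta_c$. The next corollary gives the polynomial order for all $\theta$.

\begin{corollary}[Range of second-order accuracy]\label{coro:range}
Let $d=n^{\delta+o(1)}$ and $K=d^{\theta+o(1)}$ with $\delta>0$ and $\theta\in[0,1]$. Set $\beta:=\max\{\kappa(\theta)-\theta,0\}$. Then
\[
\mcl E_n^\SK(d,K)+\frac1n=n^{-\min\{1,\,(1+\delta\beta)/2\}+o(1)},\qquad
\mcl E_n^\LC(d,K)+\frac1n=n^{-\min\{1,\,1/2+\delta\beta\}+o(1)}.
\]
In particular, $\mcl E_n^\SK(d,K)\le n^{-1+o(1)}$ if and only if $\delta\beta\ge1$, and $\mcl E_n^\LC(d,K)\le n^{-1+o(1)}$ if and only if $\delta\beta\ge1/2$.
\end{corollary}

For bounded eigenvalues we have $\beta=v$. The critical dimension is then $n^{1/v}$ in the Stein kernel class and $n^{1/(2v)}$ in the log-concave class.

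\section{Proofs for Section \ref{sec:fixed}}\label{sec:proof1}

From now on $L:=\log d$. We use the standard bounds
\begin{equation}\label{eq:mills}
\Pb(t)\le\tfrac12e^{-t^2/2},\qquad t\le\frac{\phi(t)}{\Pb(t)}\le t+\frac1t\qquad(t>0).
\end{equation}
They imply that $e^{t^2/2}\Pb(t)$ is non-increasing on $(0,\infty)$, and that
\begin{align}
\Pb(t+h)&\le e^{-th}\Pb(t)&&(t,h\ge0),\label{eq:shift}\\
|\log\Pb(t)-\log\Pb(t')|&\le4\sqrt L\,|t-t'|&&(1\le t,t'\le2\sqrt L).\label{eq:loglip}
\end{align}

\subsection{The Hessian of the Gaussian distribution function}

Part (b) of the next lemma refines the bound $\|\Psi\|_1\lesssim L$ that is used in \cite{Ko} and goes back to \cite{AHT98}. The refinement is what makes Theorem \ref{thm:fixed} sharp for every $\Sigma$.

\begin{lemma}\label{lem:hess}
For every $\Sigma\in\mcl S_d(d)$ the following hold.
\begin{enumerate}
\item[(a)] $c\asymp\sqrt L$ and $1\lesssim f\lesssim\sqrt L$.
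\item[(b)] $\tr M=-cf$ and $\|\Psi\|_1\lesssim f\sqrt L$.
\item[(c)] $\max_j\sum_k|\Psi_{jk}|\lesssim L\,\Pb(c)$.
\item[(d)] $f|\mu|\lesssim\sqrt L$, $|\mu|\lesssim\sqrt{\log L}$ and $\|M\|_F\le\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $P(Z^\vee\le0)\le1/2<1-\alpha$, we have $c>0$. The union bound gives $\alpha\le d\,\Pb(c)$, so $c\lesssim\sqrt L$. Next, represent $Z$ as $V+\sqrt sG'$ with independent $V\sim N(0,\Sigma-sI_d)$ and $G'\sim N(0,I_d)$. By symmetry, with probability at least $1/2$, at least half of the coordinates of $V$ are non-negative. Hence $2\alpha\ge1-\Phi(c/\sqrt s)^{d/2}$. This gives $\Pb(c/\sqrt s)\lesssim1/d$ and $c\gtrsim\sqrt L$. The upper bound on $f$ is Lemma \ref{tool:gauss}(a). The lower bound follows from Lemma \ref{tool:gauss}(b), because $Z^\vee$ is a 1-Lipschitz function of $G$.

(b) Let $\pi:=\nabla\bF(c\one_d)$. Then $\pi_j\ge0$, $\sum_j\pi_j=f$, and $\Psi_{jk}\ge0$ for $j\ne k$. Integrate the identity $\sum_k\Sigma_{jk}\partial_k\phi_\Sigma(z)=-z_j\phi_\Sigma(z)$ over $\prod_k(-\infty,x_k]$ and differentiate in $x_j$. We obtain
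\begin{equation}\label{eq:ident}
\sum_k\Sigma_{jk}\partial_{jk}\bF(x)=-x_j\partial_j\bF(x).
\end{equation}
At $x=c\one_d$, this yields $\tr M=\langle\Sigma,\Psi\rangle=-cf$ and
\begin{equation}\label{eq:diag}
s|\Psi_{jj}|\le c\pi_j+\sum_{k:k\ne j}\Psi_{jk}.
\end{equation}
The function $\bF$ is log-concave by Lemma \ref{tool:lc}(a), so $\Psi\preceq\pi\pi^\top/(1-\alpha)$. With $\sigma_j:=\sqrt{\Sigma_{jj}}\le1$, we get $\sum_{j,k}\sigma_j\sigma_k\Psi_{jk}\le2f^2$. Subtracting $\langle\Sigma,\Psi\rangle=-cf$ cancels the diagonal terms:
\[
\sum_{j\ne k}(\sigma_j\sigma_k-\Sigma_{jk})\Psi_{jk}\le2f^2+cf.
\]
For $j\ne k$, the condition $\Sigma\succeq sI_d$ and the Schwarz inequality give
\[
\Sigma_{jk}+s\le(\sigma_j^2-s)^{1/2}(\sigma_k^2-s)^{1/2}+s\le\sigma_j\sigma_k.
\]
Therefore $\sum_{j\ne k}\Psi_{jk}\lesssim f\sqrt L$ by (a). Summing \eqref{eq:diag} over $j$ gives the same bound for the diagonal.

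(c) Let $g_j\le\phi(c)/\sqrt s$ be the density of $Z_j$ at $c$. Then $\pi_j\le g_j$, and
\[
\sum_{k:k\ne j}\Psi_{jk}=g_j\,\frac{d}{dt}P\Bigl(\max_{k\ne j}Z_k\le t\Bigm|Z_j=c\Bigr)\Big|_{t=c}.
\]
The conditional variances are at least $s$, so the derivative is $O(\sqrt L)$ by Lemma \ref{tool:gauss}(a). Together with \eqref{eq:diag}, this bounds each absolute row sum by $O(\sqrt L\phi(c))$. Now apply \eqref{eq:mills}.

(d) Represent $Z$ as $Z'+\sqrt{s/2}\,G'$ with independent $G'\sim N(0,I_d)$ and $Z'\sim N(0,\Sigma')$, where $\Sigma':=\Sigma-(s/2)I_d\succeq\Sigma/2$. Let $g(z)$ be the density of $(z+\sqrt{s/2}\,G')^\vee$ at $c$. By Lemma \ref{tool:gauss}(a), $0\le g\le\bar g:=(\sqrt{2L}+2)\sqrt{2/s}$. The density of $(Z+x)^\vee$ at $c$ equals
\[
\one_d\cdot\nabla\bF(c\one_d-x)=\int g(z)\phi_{\Sigma'}(z-x)dz.
\]
The value and the gradient at $x=0$ give $f=\E[g(Z')]$ and $-\Psi\one_d=\E[g(Z')\Sigma'^{-1}Z']$. Thus $\mu=\E[g(Z')\zeta]/f$, where $\zeta:=\Sigma^{1/2}\Sigma'^{-1}Z'$ is centered Gaussian with $\Cov[\zeta]\preceq2I_d$. Jensen's inequality for the probability density $g(Z')/f$ gives
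\[
e^{|\mu|^2/2}\le\frac1f\E[g(Z')e^{\mu\cdot\zeta/2}]\le\frac{\bar g}{f}e^{|\mu|^2/4}.
\]
Hence $|\mu|\le2\sqrt{\log(\bar g/f)}$. This implies $f|\mu|\le2\bar g$ and, since $f\gtrsim1$, also $|\mu|\lesssim\sqrt{\log L}$. Finally,
\[
\|M\|_F^2=\E[(G^\top MG-\tr M)1_{\{Z^\vee\le c\}}]\le\Var[G^\top MG]^{1/2}=\sqrt2\|M\|_F.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:law}}

Given $U$, the vector $V:=\Gamma(U)^{1/2}G$ has law $N(0,\Gamma(U))$. Hence $\E[Y]=0$ and $\Cov[Y]=I_d$. In $\E[Y_iY_jY_k]$, the terms that are odd in $V$ vanish, and so does the term containing $\E[U^3]$. Since $\E[U\Gamma(U)]=A/5$, the three remaining terms give \eqref{eq:third}.

We next construct a Stein kernel. Integration by parts shows $\E[Ug(U)]=\E[\tau_0(U)g'(U)]$ for $g\in C^1[-\sqrt5,\sqrt5]$, where $\tau_0(u):=(5-u^2)/4$. The derivative $D(u)$ of $\Gamma(u)^{1/2}$ solves $D\Gamma^{1/2}+\Gamma^{1/2}D=A/5$. Thus $D=\frac15\int_0^\infty e^{-x\Gamma^{1/2}}Ae^{-x\Gamma^{1/2}}dx$, and $\|D(u)\|_\op\le1$. For a test function $h$, integrate by parts in $G$ given $U$, and in $U$ given $G$:
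\begin{align*}
\E[V\cdot\nabla h(Y)]&=\E[\langle\Gamma(U),\nabla^2h(Y)\rangle],\\
\E[U\nu\cdot\nabla h(Y)]&=\E[\tau_0(U)\,\nu^\top\nabla^2h(Y)\{\nu/5+D(U)G\}].
\end{align*}
Consequently, $X$ has the Stein kernel $\tau(x)=\E[\Sigma^{1/2}\tilde\tau\Sigma^{1/2}\mid X=x]$, where
\[
\tilde\tau:=\Gamma(U)+\frac{\tau_0(U)}5\nu\{\nu/5+D(U)G\}^\top.
\]
The rows of $\Sigma^{1/2}$ have length at most 1. So, given $U$, each $X_j$ and each entry of $\Sigma^{1/2}\tilde\tau\Sigma^{1/2}$ is Gaussian with mean and variance bounded by a universal constant. Their $\psi_1$-norms are therefore universally bounded. Conditional expectation does not increase the $\psi_1$-norm, and the $\psi_{1/2}$-norm is at most a universal multiple of the $\psi_1$-norm. This proves \eqref{eq:sk} for $b\ge b_0$.

Finally, suppose $\|A\|_F\le1$. Up to a constant, the negative log-density of $(U,V)$ at $(u,y)\in(-\sqrt5,\sqrt5)\times\R^d$ is
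\[
-\log(5-u^2)+\frac12\log\det\Gamma(u)+\frac12y^\top\Gamma(u)^{-1}y.
\]
The last term equals $\sup_z\{z\cdot y-z^\top\Gamma(u)z/2\}$, a supremum of affine functions of $(u,y)$, so it is convex. The second derivative of the first two terms is
\[
\frac{10+2u^2}{(5-u^2)^2}-\frac1{50}\|\Gamma(u)^{-1/2}A\Gamma(u)^{-1/2}\|_F^2\ge\frac25-\frac4{50}>0.
\]
Hence $(U,V)$ has a log-concave density. So does its linear image $X$, by Lemma \ref{tool:lc}(a).\qed

\subsection{Proofs of Theorem \ref{thm:fixed} and Corollary \ref{coro:sphere}}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
For $X\sim P\in\mcl P^\SK(\Sigma)$, put $Y:=\Sigma^{-1/2}X$ and
\[
\Lambda(P):=\E[(Y^\top MY)(\mu\cdot Y)]=-\frac1f\E[(X^\top\Psi X)(X^\top\Psi\one_d)].
\]
As in the proof of \cite[Corollary 2.2]{Ko}, we separate the two factors by the Schwarz inequality. Since $\mu\cdot Y$ has mean 0 and variance $|\mu|^2$,
\begin{equation}\label{eq:cs}
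|\Lambda(P)|\le|\mu|\Var[Y^\top MY]^{1/2}.
\end{equation}
By Minkowski's inequality, \eqref{eq:sk} and Lemma \ref{lem:hess}(b), the standard deviation of $Y^\top MY=X^\top\Psi X$ is $O(\|\Psi\|_1)=O(f\sqrt L)$. Hence $|\Lambda(P)|\lesssim f|\mu|\sqrt L\lesssim L$.

Lemma \ref{tool:koike} with $\gamma=1$ now gives
\begin{equation}\label{eq:expansion}
P(T_n\ge\hat c_{1-\alpha})-\alpha=\frac{\Lambda(P)}{2\sqrt n}+O(r_n).
\end{equation}
The condition $r_n\le c_1$ of that lemma can be dropped here: if it fails, then $1+L/\sqrt n\lesssim r_n$ and \eqref{eq:expansion} is trivial. It remains to show
\[
\sup_{P\in\mcl P^\SK(\Sigma)}|\Lambda(P)|\asymp f|\mu|\sqrt L,\qquad
\sup_{P\in\mcl P^\LC(\Sigma)}|\Lambda(P)|\asymp\|M\|_F|\mu|.
\]
The first upper bound was just proved. The second follows from \eqref{eq:cs} and Lemma \ref{tool:lc}(c).

For the lower bounds we may assume $\mu\ne0$. With $\nu=\mu/|\mu|$, \eqref{eq:third} gives
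\[
\Lambda(P_{\nu,A})=\frac{|\mu|}{25}\{\tr(MA)+2\nu^\top MA\nu\}.
\]
In particular,
\begin{equation}\label{eq:LambdaI}
\Lambda(P_{\nu,I_d})=\frac{|\mu|}{25}(-cf+2\nu^\top M\nu).
\end{equation}
Since $|\nu^\top M\nu|\le\sqrt2$ and $cf\gtrsim\sqrt L$, we get $|\Lambda(P_{\nu,I_d})|\asymp f|\mu|\sqrt L$ for $d\ge d_0$. Next, $M\ne0$ because $\tr M\ne0$. For $A=M/\|M\|_F$, the law $P_{\nu,A}$ is log-concave and $\nu^\top MA\nu\ge0$. Hence $\Lambda(P_{\nu,A})\ge\|M\|_F|\mu|/25$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:sphere}]
Here $\Phi(c)^d=1-\alpha$. Thus $d\,\Pb(c)\to x_\alpha$, $c\sim\sqrt{2L}$, $d\phi(c)\sim x_\alpha c$ and $f\sim(1-\alpha)x_\alpha c$. By symmetry, each coordinate of $\Psi\one_d$ equals $d^{-1}(\Phi^d)''(c)$, so
\[
\mu=\frac1d\left\{c-(d-1)\frac{\phi(c)}{\Phi(c)}\right\}\one_d=\{1-x_\alpha+o(1)\}\frac{c}{\sqrt d}\,\nu.
\]
As $x_\alpha<\log2<1$, we have $\nu=\mu/|\mu|$ for large $d$. The claim follows from \eqref{eq:expansion} and \eqref{eq:LambdaI}.
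\end{proof}

\section{Proofs for Sections \ref{sec:spectral} and \ref{sec:lc}}\label{sec:proof2}

\subsection{Proof of Proposition \ref{prop:m}}

With $\chi_t(x):=\Pb((t-ax)/\sqrt s)$, we have
\begin{equation}\label{eq:H}
H_K(t)=\E[1-\{1-\chi_t(\xi)\}^K]\asymp\E[\min\{1,K\chi_t(\xi)\}].
\end{equation}

\begin{lemma}\label{lem:H}
(a) The quantities $t_K$ and $m(d,K)$ are non-increasing in $K$. Moreover, $t_d\sim\sqrt{2sL}$, $\sqrt{sL}\le t_K\le\sqrt{2L}$ and $m\le2d$.

\noindent(b) Let $\eta\in(0,1)$ and $K\le d^{1-\eta}$, with $d$ sufficiently large depending on $\eta$. Then
\[
H_K\Bigl(t_K+\frac x{\sqrt L}\Bigr)\le e^{-\sqrt\eta\,x}\frac K{2d}\quad(x\ge0),\qquad
H_K\Bigl(t_K-\frac x{\sqrt L}\Bigr)\ge e^{\sqrt\eta\,x}\frac K{2d}\quad(0\le x\le\sqrt L).
\]
Consequently, $H_K(t)\lesssim K/d$ implies $\Pb(t)\lesssim1/m$, and $H_K(t)\asymp K/d$ implies $\Pb(t)\asymp1/m$, with constants depending also on $\eta$.
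\end{lemma}

\begin{proof}
(a) For $p\in[0,1]$, the ratio $\{1-(1-p)^K\}/K$ is non-increasing in $K$. So is $H_K(t)/K$, which proves the monotonicity. We have $t_1=\sqrt v\,q_{2d}\le q_{2d}\le\sqrt{2L}$. Also, $t_d$ is the median of $W_d$, and $W_d/\sqrt{2sL}\to1$ in probability. The other claims follow.

(b) The variable $W_K$ is a 1-Lipschitz function of $(\xi,G_1,\dots,G_K)$. With $q=q_{2d/K}$, Lemma \ref{tool:gauss}(b) gives $H_K(t_K+h)\le\Pb(q+h)$ and $H_K(t_K-h)\ge\Pb(q-h)$ for $h\ge0$. For large $d$ we have $q-1\ge\sqrt{\eta L}$, so \eqref{eq:shift} yields the two inequalities. They show that $H_K(t)\lesssim K/d$ forces $t\ge t_K-O(L^{-1/2})$, and that $H_K(t)\gtrsim K/d$ forces $t\le t_K+O(L^{-1/2})$. Now use \eqref{eq:loglip}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:m}]
First let $\theta<s/v$. Put $t=\sqrt v\,q_d$ and $V=a\xi+\sqrt sG_1\sim N(0,v)$. Then $H_K(t)\le KP(V>t)=K/d$. For the reverse bound, let $x_1=at/v+1$. Since $(t-ax_1)/\sqrt s\sim\sqrt{2(s/v)L}$, we have $K\chi_t(x_1)=d^{\theta-s/v+o(1)}\le1$. The variable $\xi-aV/v$ is symmetric and independent of $V$. Hence \eqref{eq:H} gives
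\[
H_K(t)\gtrsim KP(V>t,\ \xi\le x_1)\ge KP\Bigl(t<V\le t+\frac va,\ \xi\le\frac{aV}v\Bigr)\sim\frac K{2d}.
\]
By Lemma \ref{lem:H}(b) and \eqref{eq:mills}, $m\asymp1/\Pb(t)\asymp\sqrt L\,e^{vq_d^2/2}\asymp\sqrt L\,(d/\sqrt L)^v$.

Next let $s/v<\theta<1$. Put $x_0=q_{d/K}$ and $t=ax_0+\sqrt s\,q_K$, so that $K\chi_t(x_0)=1$. Then
\[
\E[\min\{1,K\chi_t(\xi)\}]=\frac Kd+\int_0^\infty\phi(x_0-y)\frac{\Pb(q_K+ay/\sqrt s)}{\Pb(q_K)}dy.
\]
By \eqref{eq:shift}, the integrand is at most $\phi(x_0)\exp\{-(aq_K/\sqrt s-x_0)y\}$. The condition $\theta>s/v$ says $a^2\theta>s(1-\theta)$, so $aq_K/\sqrt s-x_0\asymp\sqrt L$. The integral is therefore $O(\phi(x_0)/\sqrt L)=O(K/d)$. Thus $H_K(t)\asymp K/d$ and $m\asymp1/\Pb(t)=d^{\kappa(\theta)+o(1)}$.

The cases $\theta=s/v$ and $\theta=1$ follow from the monotonicity of $m$, the continuity of $\kappa$, and $m(d,d)=d^{s+o(1)}$.
\end{proof}

In the rest of this section we set
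\[
\eta:=\frac{1-\theta_c}2,\qquad K_0:=\lfloor d^{1-\eta}\rfloor.
\]
Since $1-\eta>\theta_c$, Proposition \ref{prop:m} and Lemma \ref{lem:H}(a) give
\begin{equation}\label{eq:saturate}
K\ge m(d,K)\quad\text{for all }K\ge K_0.
\end{equation}

\subsection{Upper bounds under a spectral constraint}

\begin{lemma}\label{lem:upper}
If $K\le K_0$ and $\Sigma\in\mcl S_d(K)$, then
\[
\max\{f^2|\mu|^2,\ \|M\|_F^2\}\lesssim\frac{fKL^{3/2}}{m}.
\]
\end{lemma}

\begin{proof}
We first show $\Pb(c)\lesssim1/m$. Let $V\sim N(0,\Sigma-sI_d)$, $a_j:=\sqrt{\Sigma_{jj}-s}\ge a$ and $p:=\lceil K/a^2\rceil\ge K$. Then $\Cov[V]\preceq KI_d\preceq p\diag(a_1^2,\dots,a_d^2)$. By Lemma \ref{tool:gauss}(c),
\[
1-\alpha=\E\Bigl[\prod_{j=1}^d\Phi\Bigl(\frac{c-V_j}{\sqrt s}\Bigr)\Bigr]
\le\prod_{j=1}^dP\Bigl(a_j\xi+\sqrt s\max_{k\le p}G_k\le c\Bigr)^{1/p}.
\]
Moreover,
\[
P\Bigl(a_j\xi+\sqrt s\max_{k\le p}G_k>c\Bigr)\ge P(W_K>c,\ \xi\ge0)\ge\frac{H_K(c)}2.
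\]
Hence $1-\alpha\le\exp\{-dH_K(c)/(2p)\}$. This gives $H_K(c)\lesssim K/d$, so $\Pb(c)\lesssim1/m$ by Lemma \ref{lem:H}(b).

Both $\|\Psi\one_d\|_\infty$ and $\|\Psi\|_\op$ are bounded by the largest absolute row sum of $\Psi$. By Lemma \ref{lem:hess}(c), both are $O(L/m)$. Now
\[
f^2|\mu|^2\le K|\Psi\one_d|^2\le K\|\Psi\|_1\|\Psi\one_d\|_\infty.
\]
Also, $\Sigma^2\preceq K\Sigma$ shows that the columns of $\Sigma$ have length at most $\sqrt K$. Thus
\[
\|M\|_F^2=\langle\Psi,\Sigma\Psi\Sigma\rangle\le\|\Psi\|_1\|\Sigma\Psi\Sigma\|_\infty\le K\|\Psi\|_1\|\Psi\|_\op.
\]
Lemma \ref{lem:hess}(b) completes the proof.
\end{proof}

\subsection{Extremal covariance matrices}

Our examples are block diagonal and have two kinds of components. For an index set $I$, let $F_I$ be the distribution function of $\max_{j\in I}Z_j$, with $F_\emptyset\equiv1$.

The first kind is an \emph{$(\ell,\rho)$-block}: a set $I$ of $\ell$ coordinates with unit variances and common correlation $\rho\in[0,1-s]$, independent of the other coordinates. Its eigenvalues lie in $[s,\lambda]$, where $\lambda:=1+(\ell-1)\rho\ge\ell\rho$. The unit vector $e_I:=\one_I/\sqrt\ell$ is an eigenvector of $\Sigma$ with eigenvalue $\lambda$. Differentiating $\bF(x\one_I+y\one_{I^c})=F_I(x)F_{I^c}(y)$ gives
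\begin{equation}\label{eq:blockformula}
e_I^\top Me_I=\frac\lambda\ell F_I''(c)F_{I^c}(c),\qquad
f\,e_I\cdot\mu=-\sqrt{\frac\lambda\ell}\,\bigl\{F_I''(c)F_{I^c}(c)+F_I'(c)F_{I^c}'(c)\bigr\}.
\end{equation}

\begin{lemma}\label{lem:block}
Let $I$ be an $(\ell,\rho)$-block with $\rho\le1/2$. For $t\ge1$, set $\eps(t):=\ell\,\Pb(t)e^{\rho t^2}$. Then $\eps$ is non-increasing, and
\[
1-4\eps(t)\le\frac{1-F_I(t)}{\ell\,\Pb(t)}\le1,\qquad
1-4\eps(t)\le\frac{F_I'(t)}{\ell\phi(t)}\le1,\qquad
F_I''(t)\le-\{1-6\eps(t)\}\,t\ell\phi(t).
\]
\end{lemma}

\begin{proof}
The function $\eps$ is non-increasing because $e^{t^2/2}\Pb(t)$ is. Given that one coordinate equals $t$, the others have the form $\rho t+\sqrt{1-\rho^2}V_k$. Here the $V_k$ are standard normal and their joint law does not depend on $t$. Let $R$ be the distribution function of $\max_kV_k$ (with $R\equiv1$ if $\ell=1$), and let $\omega:=\sqrt{(1-\rho)/(1+\rho)}\in[1/2,1]$. Then
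\[
F_I'(t)=\ell\phi(t)R(\omega t),\qquad F_I''(t)=\ell\phi(t)\{-tR(\omega t)+\omega R'(\omega t)\}.
\]
Since $(1-\omega^2)/2\le\rho$, \eqref{eq:mills} gives
\[
R'(\omega t)\le\ell\phi(\omega t)\le\ell\phi(t)e^{\rho t^2}\le2t\eps(t),\qquad
1-R(\omega t)\le\frac{\ell\phi(\omega t)}{\omega t}\le4\eps(t).
\]
This proves the bounds on $F_I'$ and $F_I''$. The bound on $1-F_I(t)$ follows by integrating $F_I'$ over $[t,\infty)$, since $R$ is non-decreasing.
\end{proof}

The second kind is the \emph{clustered part}: a possibly empty set $D$ of coordinates, independent of the others and split into $\lceil|D|/K\rceil\le2d/K$ independent clusters of size at most $K$. A cluster of size $k$ has covariance matrix $a^2\one_k\one_k^\top+sI_k$. The variances equal $v$, and the eigenvalues lie in $[s,s+a^2K]\subset[s,K]$. For $t\ge1$, put $\Delta(t):=1-F_D(t-1/t)$, which is non-increasing. Union bounds over clusters and over coordinates give
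\begin{equation}\label{eq:Delta}
1-F_D(t)\le\Delta(t)\le\min\Bigl\{\frac{2d}KH_K\Bigl(t-\frac1t\Bigr),\ |D|\,\Pb\Bigl(t-\frac1t\Bigr)\Bigr\}.
\end{equation}
Since $\log F_D$ is concave, we also have
\begin{equation}\label{eq:Ddens}
\frac{F_D'(t)}{F_D(t)}\le-t\log F_D\Bigl(t-\frac1t\Bigr)\le2t\Delta(t)\qquad\text{whenever }\Delta(t)\le\frac12.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $K\le K_0$ and $\eps_0:=\alpha/3000$. Suppose that $\ell\in\mathbb N$ and $0\le\rho\le\min\{1/2,1-s\}$ satisfy
\begin{equation}\label{eq:lrho}
\lambda:=1+(\ell-1)\rho\le K,\qquad\ell d^{2\rho}\le\eps_0m.
\end{equation}
Then there is $\Sigma\in\mcl S_d(K)$ such that
\[
f^2|\mu|^2\gtrsim\frac{\lambda L^2}m,\qquad\|M\|_F^2\gtrsim\frac{\rho\lambda L^2}m.
\]
\end{lemma}

\begin{proof}
Let $C_0\ge2$ be a constant chosen below. Set $N:=\min\{d,\lceil C_0m\rceil\}$ and $B:=\lfloor N/\ell\rfloor$. Let $\Sigma$ consist of $B$ blocks of type $(\ell,\rho)$ and a clustered part $D$ on the other $d-B\ell$ coordinates. Then $\Sigma\in\mcl S_d(K)$. Since $m\le2d$, we have $N\ge m/2\ge\ell$, and hence
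\[
\frac m4\le\frac N2\le B\ell\le N\le(C_0+1)m,\qquad B\ge\frac{d^{2\rho}}{4\eps_0}.
\]
Define $t_0$ by $B\ell\,\Pb(t_0)=3/4$. Then $3/(4d)\le\Pb(t_0)\le3/m$, so $2\le t_0\le\sqrt{2L}$. In the notation of Lemma \ref{lem:block},
\begin{equation}\label{eq:epssmall}
\eps(t)\le\eps(t_0)\le d^{2\rho}/B\le4\eps_0<10^{-3}\qquad(t\ge t_0).
\end{equation}

\noindent\textbf{Step 1.} We show that $\Delta(t_0)\le\alpha/100$. If $N=d$, then $|D|<\ell$, and \eqref{eq:Delta} and \eqref{eq:mills} give
\[
\Delta(t_0)\le e^2\ell\,\Pb(t_0)\le e^2/B\le30\eps_0=\alpha/100.
\]
If $N<d$, then $\Pb(t_0)\le(2/C_0)\Pb(t_K)$. By \eqref{eq:loglip} and $t_0\ge t_K\ge\sqrt{sL}$,
\[
t_0-\frac1{t_0}\ge t_K+\frac x{\sqrt L},\qquad x:=\frac14\log\frac{C_0}2-\frac1{\sqrt s}.
\]
Choose $C_0$ so that $e^{-\sqrt\eta\,x}\le\alpha/100$. Then \eqref{eq:Delta} and Lemma \ref{lem:H}(b) give the claim.

\smallskip\noindent\textbf{Step 2.} We locate the quantile $c$. By Lemma \ref{lem:block} and \eqref{eq:epssmall},
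\[
P(Z^\vee\le t_0)\le\exp\{-\tfrac34(1-4\eps(t_0))\}<\tfrac12.
\]
Thus $c>t_0$. On the other hand, the union bound and Step 1 give $\alpha\le B\ell\,\Pb(c)+\alpha/100$. Therefore
\begin{equation}\label{eq:locate}
\alpha/2\le B\ell\,\Pb(c)\le3/4,\qquad\phi(c)\asymp\sqrt L/m.
\end{equation}

\noindent\textbf{Step 3.} Let $I$ be one of the $B$ blocks. Lemma \ref{lem:block} gives $F_I''(c)\le-0.9\,c\ell\phi(c)$, $F_I'(c)\le\ell\phi(c)$ and $F_I(c)\ge1-\eps(c)$. By \eqref{eq:mills}, \eqref{eq:Ddens} and \eqref{eq:locate},
\[
\frac{F_{I^c}'(c)}{F_{I^c}(c)}=(B-1)\frac{F_I'(c)}{F_I(c)}+\frac{F_D'(c)}{F_D(c)}
\le\frac{3(c+1/c)}{4(1-\eps(c))}+\frac c{100}\le0.8\,c
\]
for $d\ge d_0$. Also $F_{I^c}(c)\ge1-\alpha>1/2$. Inserting these bounds into \eqref{eq:blockformula}, we obtain
\[
f\,e_I\cdot\mu\ge\frac{\sqrt{\lambda\ell}}{20}\,c\phi(c),\qquad|e_I^\top Me_I|\ge\frac{\lambda}{20}\,c\phi(c).
\]
The $B$ vectors $e_I$ are orthonormal, and $B\ell c^2\phi(c)^2\asymp L^2/m$. Summing the squares gives $f^2|\mu|^2\gtrsim\lambda L^2/m$ and $\|M\|_F^2\gtrsim(\lambda/\ell)\lambda L^2/m$. Since $\lambda/\ell\ge\rho$, the proof is complete.
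\end{proof}

\subsection{Proofs of Theorem \ref{thm:sk} and Corollary \ref{coro:reverse}}

\begin{proof}[Proof of Theorem \ref{thm:sk}]
By Theorem \ref{thm:fixed}, it suffices to prove
\begin{equation}\label{eq:skaim}
\sup_{\Sigma\in\mcl S_d(K)}f^2|\mu|^2\asymp\min\Bigl\{L,\frac{KL^2}m\Bigr\}.
\end{equation}
Let $K\le K_0$. The upper bound follows from Lemma \ref{lem:hess}(a),(d) and Lemma \ref{lem:upper}. For the lower bound, take
\[
\rho=\frac1L,\qquad\ell=\min\bigl\{1+\lfloor(K-1)L\rfloor,\ \lfloor e^{-2}\eps_0m\rfloor\bigr\}.
\]
Then $d^{2\rho}=e^2$, \eqref{eq:lrho} holds, and $\lambda\gtrsim\min\{K,m/L\}$. Lemma \ref{lem:lower} gives the lower bound.

For $K\ge K_0$, the right-hand side of \eqref{eq:skaim} equals $L$ by \eqref{eq:saturate}. The upper bound is Lemma \ref{lem:hess}(d). The lower bound follows from $\mcl S_d(K_0)\subset\mcl S_d(K)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:reverse}]
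By \eqref{eq:skaim} there is $\Sigma\in\mcl S_d(d)$ with $f|\mu|\asymp\sqrt L$. Let $X\sim P_{\nu,I_d}$ with $\nu=\mu/|\mu|$. The first claim follows from \eqref{eq:expansion} and \eqref{eq:LambdaI}.

For the second, put $h:=\Sigma^{1/2}\nu$ and $\pi:=\nabla\bF(c\one_d)$. Summing \eqref{eq:ident} over $j$ gives $\langle\Sigma,\nabla^2\bF(x)\rangle=-x\cdot\nabla\bF(x)$. Differentiate this in the direction $h$ and use \eqref{eq:third}:
\[
\langle\E[X^{\otimes3}],\nabla^3\bF(c\one_d)\rangle
=\frac3{25}\langle\Sigma\otimes h,\nabla^3\bF(c\one_d)\rangle
=\frac3{25}(cf|\mu|-h\cdot\pi).
\]
We may assume $r_n\le c_1$, since otherwise the claim is trivial. In Lemma \ref{tool:koike} with $\gamma=0$, the term $cf|\mu|$ cancels against the one in \eqref{eq:LambdaI}. The coverage error is therefore
\[
\frac{2|\mu|\,\nu^\top M\nu-h\cdot\pi}{50\sqrt n}+O(r_n).
\]
Since $|h\cdot\pi|=|\E[(\nu\cdot G)1_{\{Z^\vee\le c\}}]|\le1$, Lemma \ref{lem:hess}(d) finishes the proof.
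\end{proof}

\subsection{Proofs of Theorem \ref{thm:lc} and Corollary \ref{coro:range}}

\begin{proof}[Proof of Theorem \ref{thm:lc}]
By Theorem \ref{thm:fixed}, we have to find the order of $\sup_{\Sigma\in\mcl S_d(K)}\|M\|_F|\mu|$.

\smallskip\noindent\textbf{Case $\theta<\theta_c$.} For large $d$ we have $K\le K_0$, and Lemma \ref{lem:upper} gives $\|M\|_F|\mu|\lesssim KL^{3/2}/m$. For the lower bound, let $\beta=\kappa(\theta)-\theta\in(0,1]$ and take
\[
\rho=\min\{\beta/4,1-s\},\qquad\ell=1+\lfloor(K-1)/\rho\rfloor.
\]
Then $K/2\le\lambda\le K$, and $\ell d^{2\rho}\le d^{\theta+\beta/2+o(1)}=o(m)$ by Proposition \ref{prop:m}. The matrix from Lemma \ref{lem:lower} satisfies $\|M\|_F|\mu|\gtrsim KL^2/(fm)\gtrsim KL^{3/2}/m$.

\smallskip\noindent\textbf{Case $\theta>\theta_c$.} Lemma \ref{lem:hess}(d) gives $\|M\|_F|\mu|\lesssim\sqrt{\log L}$. To attain this bound we use two blocks. The first will carry almost all of the probability that $Z^\vee$ exceeds $c$, and the second almost all of the density at $c$.

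Fix $\theta_2\in(\theta_c,\theta)$ and $\theta_1\in(\kappa(\theta_2),\theta_2)$, and note that $\theta_1>\kappa(1)=s$. Since $\mcl S_d(K)$ increases with $K$, we may replace $K$ by $\lfloor d^{\theta_2}\rfloor$. Put
\[
t:=\sqrt{2\theta_1L},\qquad\ell:=\Bigl\lceil\frac{L^{-1/4}}{\Pb(t)}\Bigr\rceil=d^{\theta_1+o(1)},\qquad\rho':=\frac{\log L}{8t^2}.
\]
Let $\Sigma$ consist of a $(K,\rho)$-block $I$, an $(\ell,\rho')$-block $J$, and a clustered part $D$ on the other coordinates. The value $\rho\in(0,1-s)$ is chosen below. For large $d$ we have $\ell\le K$, so $\Sigma\in\mcl S_d(K)$.

Proposition \ref{prop:m} gives $t_K\sim\sqrt{2\kappa(\theta_2)L}$, so $t-t_K\asymp\sqrt L$. By \eqref{eq:Delta} and Lemma \ref{lem:H}(b), applied with $1-\theta_2$ in place of $\eta$, $\Delta(t)$ is at most a negative power of $d$. Thus $F_D(t)\to1$, and $F_D'(t)\to0$ by \eqref{eq:Ddens}. For the block $J$ we have $\eps(t)\sim L^{-1/8}$, so Lemma \ref{lem:block} gives
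\begin{equation}\label{eq:J}
F_J(t)\to1,\qquad F_J'(t)\asymp L^{1/4},\qquad-F_J''(t)\gtrsim tL^{1/4}.
\end{equation}

For the block $I$,
\[
F_I(t)=\E[\Phi(\zeta)],\qquad\zeta:=\frac{t-\sqrt{1-\rho}\,\max_{j\le K}G_j}{\sqrt\rho}.
\]
Fix constants $0<\rho_-<1-\theta_1/\theta_2<\rho_+<1-s$. Recall that $\max_{j\le K}G_j-q_K\to0$ in probability. Hence $F_I(t)\to0$ for $\rho=\rho_-$ and $F_I(t)\to1$ for $\rho=\rho_+$. By continuity, we can choose $\rho\in[\rho_-,\rho_+]$ so that $F_I(t)F_J(t)F_D(t)=1-\alpha$, that is, $c=t$.

With this choice, $\zeta$ is a deterministic sequence plus a term tending to 0 in probability, and $\E[\Phi(\zeta)]\to1-\alpha$. Therefore $\zeta\to z:=\Phi^{-1}(1-\alpha)>0$ in probability. It follows that
\[
F_I'(c)=\rho^{-1/2}\E[\phi(\zeta)]=O(1),\qquad\rho F_I''(c)=\E[\phi'(\zeta)]\to-z\phi(z)\ne0.
\]
The first identity in \eqref{eq:blockformula}, applied to $I$, gives $\|M\|_F\ge\rho|F_I''(c)|/2\gtrsim1$. Next, $F_{J^c}'(c)=O(1)$, $F_{J^c}(c)\ge1/2$, and $f\le F_J'(c)+F_{J^c}'(c)\lesssim L^{1/4}$. The second identity in \eqref{eq:blockformula}, applied to $J$, and \eqref{eq:J} then give
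\[
|\mu|\ge|e_J\cdot\mu|\gtrsim\sqrt{\rho'}\,t=\sqrt{(\log L)/8}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:range}]
Here $r_n=n^{-1+o(1)}$, $L=n^{o(1)}$, and $\min\{1,K/m\}=n^{-\delta\beta+o(1)}$ by Proposition \ref{prop:m}. The claims follow from Theorems \ref{thm:sk} and \ref{thm:lc}, except for the log-concave class at $\theta=\theta_c$. That case follows because $\mcl E_n^\LC(d,K)$ is non-decreasing in $K$ and $\beta$ is continuous in $\theta$.
\end{proof}

\appendix

\section{Technical tools}

\begin{lemma}[Koike's expansion]\label{tool:koike}
Let $\Sigma\in\mcl S_d(d)$, and let the data be i.i.d.\ copies of a vector $X$ with law in $\mcl P^\SK(\Sigma)$. Let $w_1$ be either as in Section \ref{sec:main} or standard normal, and put $\gamma:=\E[w_1^3]$. There is $c_1>0$, depending only on $(\alpha,s,b,b_w)$, such that if $r_n\le c_1$, then
\[
P(T_n\ge\hat c_{1-\alpha})-\alpha
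=\frac{1-\gamma}{6\sqrt n}\langle\E[X^{\otimes3}],\nabla^3\bF(c\one_d)\rangle
-\frac{\E[(X^\top\Psi X)(X^\top\Psi\one_d)]}{2f\sqrt n}+O(r_n).
\]
\end{lemma}

\begin{proof}
This is \cite[Theorem 2.3]{Ko}. The smallness condition and the remainder there are stated in terms of $(\varsigma_d/\sigma_*)^3n^{-1}\log^3(dn)\log n$, where $\sigma_*^2\ge s$ is the smallest eigenvalue of $\Sigma$ and $\varsigma_d^2=\Var[Z^\vee]\log d$. The Gaussian Poincar\'e inequality gives $\Var[Z^\vee]\le1$, so this quantity is at most $s^{-3/2}r_n$. The further condition $\log^3d\le n$ holds if $c_1\le1$.
\end{proof}

\begin{lemma}[Gaussian inequalities]\label{tool:gauss}\leavevmode
\begin{enumerate}
\item[(a)] If $V$ is a Gaussian vector in $\R^d$ with arbitrary mean and $\Var[V_j]\ge\sigma^2>0$ for all $j$, then the density of $V^\vee$ is at most $(\sqrt{2\log d}+2)/\sigma$.
\item[(b)] If $F$ is the distribution function of a 1-Lipschitz function of a standard Gaussian vector, then $\Phi^{-1}(F(t+h))\ge\Phi^{-1}(F(t))+h$ for all $t\in\R$ and $h\ge0$.
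\item[(c)] If $V$ is a centered Gaussian vector in $\R^d$, $p\ge1$, and $\Cov[V]\preceq p\diag(\Var[V_1],\dots,\Var[V_d])$, then $\E[\prod_jg_j(V_j)]\le\prod_j\E[g_j(V_j)^p]^{1/p}$ for all measurable $g_j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Nazarov's inequality \cite[Theorem 1]{CCK17}. Part (b) is the Gaussian isoperimetric inequality \cite{Bo75} applied to a sublevel set. Part (c) is a special case of \cite[Theorem 1]{CDP15}.
\end{proof}

\begin{lemma}[Log-concave distributions]\label{tool:lc}
Let $X$ be a centered random vector in $\R^d$ with a log-concave density.
\begin{enumerate}
\item[(a)] Every surjective linear image of $X$ has a log-concave density, and the joint distribution function of $X$ is log-concave.
\item[(b)] If $\max_j\Var[X_j]\le1$, then $X$ has a Stein kernel satisfying \eqref{eq:sk} with a universal constant $b$.
\item[(c)] If $\Cov[X]=I_d$, then $\Var[X^\top AX]\le8\|A\|_F^2$ for every symmetric matrix $A$.
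\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Pr\'ekopa's theorem \cite{Pr73}. Part (b) is \cite[Lemma 2.1]{Ko}, which rests on \cite{Fa19}. Part (c) is \cite[Theorem 1.2]{Le26}; with an unspecified universal constant, it also follows from the KLS theorem \cite[Theorem 1.1]{BKL26}.
\end{proof}

Part (c) is used only for the upper bounds on $\mcl E_n^\LC$. Using Klartag's earlier bound $O(\log d)$ on the Poincar\'e constant \cite{Kl23} instead would cost a factor $\sqrt{\log d}$ in those bounds, and would leave Corollary \ref{coro:range} unchanged.

\end{document}
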